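\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks[1]
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem*{PA}{Problem (P1)}
\newtheorem*{PB}{Problem (P2)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\loc}{\mathrm{loc}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
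\title{Near Social Optima in Linear Quadratic Graphon Field Control on an Unknown Graph: Analysis via Probing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace*{-14mm}

\begin{center}
\begin{minipage}{5.8in}
{\bf Abstract.}
We study finite horizon linear quadratic social control on a large undirected graph that no agent knows. The agents are heterogeneous, none knows the coefficients of the others, and there is no communication channel or training run. We assume bounded data, a scalar coupling output with a common relative degree $r$, and a publicly known bound on the noise level. Suppose that each agent observes its state and finitely many common noise factors, and that the graphon field enters its dynamics. We construct one decentralized rule whose loss per agent against the centralized optimum is $O(\varepsilon^{1/(2r+1)})$, where $\varepsilon$ bounds the average variance of the remaining noise. The bound is uniform in the graph and in the number $N$ of agents. For every $r$ the exponent is optimal in the worst case, even among nonlinear strategies that know a neighbourhood of fixed radius. In particular, in the model of Xu, Gou and Huang with nonzero control and coupling coefficients, the limit graphon need not be disclosed and need not exist. If each agent also observes its own field, the noise need not be small. On dense graphs with independent noises the loss is then $O(N^{-1/2}\log^{15}N)$ for $r=1$ and $O(N^{-1/(2r-1)})$ for $r\ge2$, and the latter rate is optimal in the worst case.

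\medskip
{\bf Keywords:} Graphon field systems; social optima; correlated noise; unknown network; probing; minimax rate.
\end{minipage}
\end{center}

\section{Introduction}

\qquad In a social control problem, many agents cooperate to minimize the sum of their costs. For mean field interactions, Huang, Caines and Malham\'e \cite{HCM} showed that decentralized strategies are asymptotically optimal. Interactions through a large graph have been treated by graphon and spectral methods \cite{GC,GM,BCJ} and by nonasymptotic estimates \cite{JL}. In these works the execution of the control is decentralized, but its design uses a model of the whole population.

Xu, Gou and Huang \cite{XGH} pointed out that this model may itself be confidential. They considered identical scalar agents on a graph, driven by correlated Brownian motions as in Dunyak and Caines \cite{DC}. In their privacy-preserving pattern, an authority withholds the adjacency and correlation matrices and publishes their limits. Each agent observes its own state and $d$ common noise factors. They proved asymptotic social optimality when the graphs, the initial states and the factor loadings converge, and the average variance $\varepsilon$ of the remaining noise tends to zero. This still requires that someone learn the network and publish an approximation of it in operator norm. We ask whether any such disclosure is necessary, and what is lost without it.

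Several lines of work bear on this question. The limitations of control design from local model information were studied by Langbort and Delvenne \cite{LD} and Farokhi \cite{Far}. Learning methods handle unknown coefficients when the coupling structure is given, using long or repeated observation \cite{SMNO,GWW}. Closest to our method is the work of Miller and coauthors. They used fast probing to obtain nearly optimal quadratic cost for uncertain deterministic plants \cite{LM,Mil}, and signaling through a known plant to obtain it in the decentralized setting \cite{MD}. We are not aware of earlier results that give a bound uniform over unknown networks of every size together with the optimal dependence on the noise.

The agents in this paper never identify the graph. They use it to multiply vectors by its own adjacency matrix. Each agent adds a small step to its control and filters what it observes, which yields its entry of a noisy matrix-vector product. The common noise is much larger than the probe, and is cancelled by a filter fitted to the observed Brownian path. A stable iteration then turns these products into each agent's component of the optimal control. The use of probing comes from \cite{LM,Mil,MD}, and computing by superposition is familiar from information theory \cite{NG}.

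The paper makes three contributions. All of them assume bounded data and a scalar coupling output of common relative degree $r$. Firstly, under the observation pattern of \cite{XGH} and with nondegenerate dynamic coupling, one rule loses $O(\varepsilon^{1/(2r+1)})$ per agent on every undirected graph whose coupling matrix has norm at most one. The agents may be heterogeneous and vector valued. Apart from structural constants, the only public datum is an upper bound for $\varepsilon$. Secondly, we prove a matching lower bound against all nonlinear strategies. For the scalar model of \cite{XGH} with nonzero control, coupling and state cost, the worst-case price of not knowing the graph is of exact order $\varepsilon^{1/3}$. Thirdly, when agents also observe their own field, the construction applies on dense graphs with independent noises of order one. The resulting rate is optimal for $r\geq2$. For $r=1$ in this second pattern we prove only an upper bound.

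Section 2 collects the tools and Section 3 formulates the problem. Section 4 shows how to compute the centralized control from inexact matrix-vector products. Section 5 constructs and analyses the decentralized rule. Section 6 proves the lower bound, and Section 7 concludes.

\medskip\noindent
\emph{Notation}: $|\cdot|$ is the Euclidean norm or the associated operator norm. For a vector or matrix $V$ whose rows are divided among $N$ agents, put $\|V\|=(N^{-1}\tr V^\top V)^{1/2}$ and, if $V$ is random, $\|V\|_2=(E\|V\|^2)^{1/2}$. Then $\|XVY\|\le|X|\,\|V\|\,|Y|$. We write $\langle\phi,\varphi\rangle=\int_0^1\phi\varphi\,d\theta$ and $(\cI\varphi)(\theta)=\int_0^\theta\varphi$. The total variation distance $d_{TV}$ takes values in $[0,1]$.

\section{Preliminaries}

\subsection{A filter that cancels a Brownian path}

\begin{lemma}\label{filter}
Let $1\le r\le p$ and let $\beta$ be a standard $d$-dimensional Brownian motion on $[0,1]$. There are $\phi_0,\dots,\phi_J\in C_c^\infty(0,1)$ and Borel functionals $\omega_1,\dots,\omega_J$ of $\beta$ with finite fourth moments such that $\psi=\phi_0+\sum_{j\ge1}\omega_j\phi_j$ almost surely satisfies
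\begin{equation}\label{psi}
\langle\psi,\theta^k\rangle=0,\quad \langle\psi,\cI^k\beta\rangle=0\quad(0\le k\le p),\qquad
\Big\langle\psi,\frac{(\theta-\frac12)_+^k}{k!}\Big\rangle=\mathbf 1_{\{k=r\}}\quad(1\le k\le p).
\end{equation}
\end{lemma}

\begin{proof}
The deterministic functions in \eqref{psi} are linearly independent, so some $\phi_0\in C_c^\infty(0,1)$ satisfies the first and third conditions. This settles the case $d=0$.

Otherwise put $d'=d(p+1)$ and $J=d'+8$. Let $\chi_1,\dots,\chi_J$ be translates of a nonzero smooth function, with disjoint compact supports in $(0,\frac12)$, and let $\phi_j=\chi_j^{(p+1)}$. These $\phi_j$ are orthogonal to all the deterministic functions in \eqref{psi}. Let $Z_j=(\langle\phi_j,\cI^k\beta\rangle)_{0\le k\le p}\in\R^{d'}$ for $0\le j\le J$. Integration by parts gives
\[
\langle\phi_j,\cI^k\beta\rangle=(-1)^{k+1}\int_0^1\chi_j^{(p-k)}\,d\beta,\qquad j\ge1.
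\]
Hence $Z_1,\dots,Z_J$ are independent and identically distributed centred Gaussian vectors. Their covariance is nonsingular, because a nonzero compactly supported function solves no nontrivial homogeneous linear differential equation with constant coefficients.

Let $Z=(Z_1,\dots,Z_J)$ and $\omega=-Z^\top(ZZ^\top)^{-1}Z_0$. Then $Z_0+Z\omega=0$, which is the second condition. If the covariance is normalized to the identity, each diagonal entry of $(ZZ^\top)^{-1}$ is the inverse squared distance from one row of $Z$ to the span of the others. It is thus the reciprocal of a chi-square variable with $9$ degrees of freedom, so $E|(ZZ^\top)^{-1}|^4<\infty$. Since $|\omega|^2\le|(ZZ^\top)^{-1}|\,|Z_0|^2$, the Cauchy--Schwarz inequality gives $E|\omega|^4<\infty$.
\end{proof}

\subsection{Interpolation and total variation}

\qquad Let $s_0,\dots,s_K$ be the Chebyshev points of $[0,T]$, with Lagrange polynomials $l_0,\dots,l_K$. We use two classical facts \cite[Theorems 8.2 and 15.2]{Tre}. First, $\sum_j|l_j|\le1+\frac2\pi\log(K+1)$ on $[0,T]$. Second, if $\varphi$ is analytic and bounded by $1$ on a complex neighbourhood of $[0,T]$, then $|\varphi-\sum_j\varphi(s_j)l_j|\le Ce^{-cK}$ on $[0,T]$, where $C,c>0$ depend only on the neighbourhood.

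The next lemma is a standard consequence of Girsanov's theorem.

\begin{lemma}\label{TV}
For $\alpha=0,1$, let $\mathbb P^\alpha$ be the law on $[0,\tau]$ of $O^\alpha_t=\int_0^tb^\alpha_s\,ds+\beta^\alpha_t$, where $\beta^\alpha$ is a standard Brownian motion for some filtration and $b^\alpha$ is progressively measurable and square integrable. Let $\mathsf b$ be a nonanticipative functional such that both $\mathsf b(\cdot,O^\alpha)$ are square integrable. Then
\[
d_{TV}(\mathbb P^0,\mathbb P^1)\le\frac12\sum_{\alpha=0}^1\Big(E\int_0^\tau|b_t^\alpha-\mathsf b(t,O^\alpha)|^2dt\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
By truncation and dominated convergence we may assume that $\mathsf b$ is bounded. Let $\mathbb Q$ have density $\exp(\int\mathsf b\cdot dO-\frac12\int|\mathsf b|^2dt)$ with respect to Wiener measure $\mathbb W$. F\"ollmer's inequality \cite[Proposition 1]{Leh} states that the relative entropy satisfies $\mathrm{Ent}(\mathbb P^\alpha|\mathbb W)\le\frac12E\int|b^\alpha|^2dt$. Therefore
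\[
\mathrm{Ent}(\mathbb P^\alpha|\mathbb Q)=\mathrm{Ent}(\mathbb P^\alpha|\mathbb W)-E\int_0^\tau\Big(\mathsf b\cdot b^\alpha-\frac12|\mathsf b|^2\Big)dt\le\frac12E\int_0^\tau|b^\alpha-\mathsf b|^2dt.
\]
Now use Pinsker's inequality $d_{TV}\le(\mathrm{Ent}/2)^{1/2}$ and the triangle inequality.
\end{proof}

\section{Problem Formulation}

\qquad Consider $N$ agents on an undirected graph with symmetric adjacency matrix $M_N=[m_{ij}]$, and put $L=M_N/N$. Agent $i$ has state $x^i\in\R^n$ and control $u^i\in\R^{n_u}$, with
\begin{equation}\label{dyn}
dx_t^i=(A_ix_t^i+B_iu_t^i+D_iz_t^i)\,dt+\sigma_i\,dW_t+d\xi_t^i,\qquad z_t^i=\frac1N\sum_{j=1}^Nm_{ij}H_jx_t^j .
\end{equation}
Each $H_j$ is a row vector, so the graphon field $z^i$ is scalar. The initial states are deterministic. With respect to a filtration $(\cF_t)$, the common factor $W$ is a standard Brownian motion in $\R^d$, $d\geq0$, and $\xi=(\xi^1,\dots,\xi^N)$ is an independent Brownian motion with an arbitrary covariance matrix $\Xi$. The social cost is $J^N_{soc}=\sum_iJ^i$, where
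\[
J^i(u)=\frac12E\int_0^T\Big[(x_t^i-\Gamma_iz_t^i)^\top Q_i(x_t^i-\Gamma_iz_t^i)+(u^i_t)^\top R_iu_t^i\Big]dt+\frac12E\,(x_T^i)^\top G_ix_T^i,
\]
$Q_i,G_i\succeq0$ and $R_i\succ0$. We call $\vartheta_i=(A_i,B_i,D_i,H_i,\Gamma_i,Q_i,R_i,G_i)$ the \emph{type} of agent $i$. Without an index, $A,B,\dots,G$ denote the corresponding block diagonal matrices, while $x,u,z,\sigma$ are obtained by stacking.

\begin{assumption}\label{A1}
$|L|\le1$. The norms $\|x_0\|$, $\|\sigma\|$, $|R_i^{-1}|$ and the operator norms of all matrices in $\vartheta_i$ are at most $\Lambda$, where $\Lambda\ge1$.
\end{assumption}

\begin{assumption}\label{A2}
For some $r\geq1$ and every $i$, $H_iA_i^kB_i=0$ for $0\le k\le r-2$, and $|H_iA_i^{r-1}B_i|\ge1/\Lambda$.
\end{assumption}

We call the graph \emph{dense} if $|m_{ij}|\le1$, which implies $|L|^2\le\tr L^2\le1$. Assumption \ref{A1} also allows suitably normalized sparse graphs. The numbers $T,n,n_u,d,r,\Lambda$ are the \emph{structural constants}. In Sections 4 and 5, the positive constants $C,c,C_0,\dots$ depend only on them.

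Let $\mathcal U^c$ be the set of square integrable $(\cF_t)$-progressively measurable controls.

\begin{PA}
Minimize $J^N_{soc}$ over $\mathcal U^c$, with all data known.
\end{PA}

The \emph{loss} of a control is $\Delta(u)=N^{-1}\big(J^N_{soc}(u)-\inf_{\mathcal U^c}J^N_{soc}\big)$. We consider two observation patterns. To each we attach a noise level $\eta$ and an effective degree $\rho$:
\begin{center}
\begin{tabular}{llll}
\hline
Pattern & Observation $O^i$ & Noise level $\eta$ & $\rho$\\
\hline
(S) state & $(x^i,W)$ & $\varepsilon=N^{-1}\tr\Xi$ & $r$\\
(F) field & $(x^i,z^i,W)$ & $\mu=N^{-1}|\Xi|\tr L^2$ & $r-1$\\
\hline
\end{tabular}
\end{center}
Pattern (S) is that of \cite{XGH}. In this pattern an agent can sense the others only through its dynamics, so we need one more condition.

\begin{assumption}\label{A3}
In pattern {\rm(S)}, $|D_i|\ge1/\Lambda$ for every $i$.
\end{assumption}

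\begin{definition}
A \emph{blind rule} is a nonanticipative functional $\gamma$, used by all agents in the form $u_t^i=\gamma(t,\vartheta_i,\sigma_i,O^i)$, for which the closed loop has a solution with $u\in\mathcal U^c$. It may depend on the structural constants and on a public upper bound $\bar\eta$ for $\eta$, and on nothing else.
\end{definition}

Knowing $\sigma_i$ adds no information, since the covariation of $x^i$ and $W$ is $\sigma_it$.

\begin{PB}
Determine the order in $\bar\eta$ of the smallest loss that a blind rule can guarantee for all $N$, graphs, types, initial states and noises satisfying the assumptions and $\eta\le\bar\eta$.
\end{PB}

\section{Optimal centralized control}

\qquad Assumption \ref{A1} is in force in this section. Put
\[
\cA=A+DLH,\quad \cQ=(I-\Gamma LH)^\top Q(I-\Gamma LH),\quad \cS=BR^{-1}B^\top,\quad
\cH=\begin{pmatrix}\cA&-\cS\\-\cQ&-\cA^\top\end{pmatrix}.
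\]
Let $P$ solve $-\dot P=\cA^\top P+P\cA-P\cS P+\cQ$ with $P_T=G$. Let $\Phi(t,s)$ be the transition matrix of $\cA-\cS P_t$, and define
\[
U(t,s)=-R^{-1}B^\top P_t\Phi(t,s),\qquad f(t)=U(t,0)x_0,\qquad g(t,s)=U(t,s)\sigma .
\]
Let $U^{\loc}$ be the kernel $U$ for $L=0$. It is block diagonal, and its $i$th block depends only on $\vartheta_i$. Set
\[
u^{\loc}_t=0\ \text{ in (S)},\qquad u^{\loc}_t=\int_0^tU^{\loc}(t,s)\,d\xi_s\ \text{ in (F)}.
\]

\begin{proposition}\label{central}
The solution of Problem (P1) is
\[
\bar u_t=\bar u_t^W+\int_0^tU(t,s)\,d\xi_s,\qquad \bar u^W_t=f(t)+\int_0^tg(t,s)\,dW_s .
\]
For every $u\in\mathcal U^c$,
\begin{equation}\label{gap}
c\int_0^T\|u_t-\bar u_t\|_2^2\,dt\le\Delta(u)\le C\int_0^T\|u_t-u_t^{\loc}-\bar u_t^W\|_2^2\,dt+C\eta .
\end{equation}
In operator norm, $U$ is bounded and Lipschitz with constant $C$, and $P$ has an analytic extension bounded by $C$ to the complex $c$-neighbourhood of $[0,T]$. Moreover,
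\begin{equation}\label{ham}
U(t,s)=-R^{-1}B^\top(0,I)\,e^{(t-s)\cH}\binom{I}{P_s},\qquad
(-P_s,I)=\Phi(T,s)^\top(-G,I)\,e^{(T-s)\cH}.
\end{equation}
\end{proposition}

\begin{proof}
The optimal feedback is $-R^{-1}B^\top P_tx_t$ by the classical linear quadratic theory \cite[Chapter 6]{YZ}, and this gives the formula for $\bar u$. Comparison with the zero control gives $0\preceq P_t\preceq CI$. The bounds on $\Phi$, $\Phi^{-1}$ and $U$ follow. The Riccati vector field is quadratic with bounded coefficients. Picard iteration on a complex disc of radius $c$ about each point of $[0,T]$ therefore gives the extension of $P$.

If $(y,p)$ solves the linear system with matrix $\cH$, differentiation shows that
\[
\frac d{dt}(p-Py)=-(\cA-\cS P)^\top(p-Py).
\]
This is the second identity in \eqref{ham}. It also shows that the relation $p=Py$ is preserved, which gives the first.

The cost is quadratic and its first variation vanishes at $\bar u$. Thus $\Delta(u)$ is its homogeneous quadratic part, divided by $N$, evaluated at $u-\bar u$. This lies between two constant multiples of $\int\|u_t-\bar u_t\|_2^2dt$. It remains to show that $\|\int_0^tU\,d\xi-u_t^{\loc}\|_2^2\le C\eta$. In (S) this follows from $\|U\Xi^{1/2}\|^2\le C\varepsilon$. In (F) we have $\|\cA-A\|+\|\cQ-Q\|\le C\|L\|$. Gronwall's inequality, applied first to $P$ and then to $\Phi$, gives $\|U-U^{\loc}\|\le C\|L\|$. Hence $\|(U-U^{\loc})\Xi^{1/2}\|^2\le C\mu$.
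\end{proof}

Agents who know all the data can thus achieve loss $O(\eta)$ with the control $u^{\loc}+\bar u^W$. What a blind agent lacks is its own block of $f$ and $g$. We now show how to obtain these blocks from inexact products with $L$.

\begin{definition}
A \emph{query scheme} has a fixed finite number of steps. At step $k$, agent $i$ forms a number $q_k^i$ and receives the $i$th entry of an answer $Lq_k+e_k$, where $e_k\in\R^N$ is an arbitrary error. The queries and the final output of agent $i$ are linear in $x_0^i$, $\sigma_i$ and its own earlier answers, with coefficients determined by $\vartheta_i$ and the structural constants.
\end{definition}

\begin{proposition}\label{scheme}
For each $m\ge1$ there is a query scheme with $n_m\le Cm^5$ steps in which every agent outputs its blocks of two polynomials $f^m(t)$ and $g^m(t,s)$. With $e=\sum_k\|e_k\|$, these satisfy
\begin{equation}\label{schemebound}
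\max_k\|q_k\|\le Cm^2(1+e),\qquad
\|f^m(t)-f(t)\|+\|g^m(t,s)-g(t,s)\|\le C8^{-m}+Cm^2e
\end{equation}
for all $0\le s\le t\le T$.
\end{proposition}

\begin{proof}
Let $K=\lceil C_0m\rceil$ with $C_0$ large, and let $\cT(t)=\sum_{k\le K}(t\cH)^k/k!$. Then $|\cT(t)-e^{t\cH}|\le Ce^{-K}$ on $[0,T]$. We approximate $U(t,s)v$, where $v$ is $x_0$ or a column of $\sigma$.

\emph{Step 1: a well conditioned linear system.} Fix $s\in[0,T]$. For $w=(w_0,\dots,w_K)$ with $w_k\in\R^{2nN}$, define the square matrix $\cM$ by
\[
\cM w=\Big((I,0)w_0;\ \ (-G,I)\sum_{k=0}^K(1-s/T)^kw_k;\ \ \big(w_k-\tfrac Tk\cH w_{k-1}\big)_{k=1}^K\Big).
\]
We claim that
\begin{equation}\label{cond}
|\cM|^2\le C_1K,\qquad|\cM^{-1}|^2\le C_1K.
\end{equation}
The first bound follows from the Cauchy--Schwarz inequality. For the second, write $\cM w=(y;y';(y_k)_{k=1}^K)$. Then
\[
w_k=\frac{(T\cH)^k}{k!}w_0+\tilde w_k,\qquad\tilde w_k=\sum_{j=1}^k\frac{j!}{k!}(T\cH)^{k-j}y_j .
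\]
Since $j!/k!\le1/(k-j)!$, Young's convolution inequality gives $\|\tilde w\|\le C\|\cM w\|$. The equation for $y'$ then yields $\|(-G,I)\cT(T-s)w_0\|\le C\sqrt K\|\cM w\|$. By the second identity in \eqref{ham},
\[
\|w_0\|\le C\|y\|+C\|(-G,I)e^{(T-s)\cH}w_0\|\le C\sqrt K\|\cM w\|+Ce^{-K}\|w_0\|.
\]
For large $C_0$ the last term is absorbed, and \eqref{cond} follows.

Put $\mathbf v=(v;0;0)$ and $w_k^*(s)=\frac{(T\cH)^k}{k!}\binom{I}{P_s}v$. By \eqref{ham}, $\|\cM w^*(s)-\mathbf v\|\le Ce^{-K}$. Hence $\|w^*(s)-\cM^{-1}\mathbf v\|\le C\sqrt Ke^{-K}$.

\emph{Step 2: iteration.} Starting from $w=0$, perform $\lceil C_1^2K^3\rceil$ steps of the Landweber iteration
\[
w\ \longleftarrow\ w-(C_1K)^{-1}\cM^\top(\cM w-\mathbf v).
\]
By \eqref{cond}, this is a contraction with factor at most $1-(C_1K)^{-2}$ and fixed point $\cM^{-1}\mathbf v$.

Every coordinate of $w$ and of $\cM w$ belongs to one agent. Because $L^\top=L$, each block of $\cH$ and $\cH^\top$ is a sum of boundedly many products of bounded block diagonal matrices and at most two factors $L$. The agents apply the block diagonal matrices themselves and use a query for each factor $L$. One iteration takes at most $CK$ queries. Their errors change its result by at most $C$ times the sum of their norms, since $(C_1K)^{-1}(1+|\cM|)\le C$.

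By the contraction property, all computed iterates are within $Ce$ of the exact ones, whose norms are at most $C\sqrt K$. Consequently all queries have norm at most $CK(1+e)$, and the last iterate satisfies
\begin{equation}\label{what}
\|\hat w(s)-w^*(s)\|\le C\sqrt Ke^{-K}+C\textstyle\sum_k\|e_k\|.
\end{equation}

\emph{Step 3: interpolation.} Carry out Step 2 at each Chebyshev point $s_0,\dots,s_K$. This takes at most $CK^5$ queries. The output is
\[
-R^{-1}B^\top(0,I)\sum_{j=0}^Kl_j(s)\sum_{k=0}^K\Big(\frac{t-s}T\Big)^k\hat w_k(s_j).
\]
With $w^*$ in place of $\hat w$, this is the formula for $U(t,s)v$ in \eqref{ham}, with the exponential replaced by $\cT(t-s)$ and $P_s$ replaced by its interpolant. These replacements cost at most $Ce^{-cK}$, by Section 2.2 applied to $y^\top P_sy'$ for unit vectors $y,y'$. Passing from $w^*$ to $\hat w$ costs at most $CK^2$ times the right side of \eqref{what}. A large $C_0$ now gives \eqref{schemebound}.
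\end{proof}

\begin{remark}
Taylor coefficients were used as the unknowns of a linear system by Berry et al.\ \cite{BCOW}, for initial value problems. What matters here is that the errors are amplified only polynomially in $m$, while the accuracy improves exponentially.
\end{remark}

\section{Asymptotically optimal decentralized controls}

\qquad Let Assumptions \ref{A1}--\ref{A3} hold. In pattern (S), put $D_i^+=D_i^\top/|D_i|^2$. Agent $i$ can form the process
\[
dY_t^i=D_i^+\big[dx_t^i-(A_ix_t^i+B_iu_t^i)dt-\sigma_idW_t\big]=z_t^i\,dt+D_i^+d\xi_t^i .
\]
In pattern (F), put $dY_t^i=z_t^i\,dt$. There agent $i$ also recovers $\xi^i$ from \eqref{dyn} and its past controls, so it can apply its block of $u^{\loc}$.

Let $\Theta$ be block diagonal with blocks $(H_iA_i^{r-1}B_i)^\top/|H_iA_i^{r-1}B_i|^2$. By Assumption \ref{A2} and induction, $\cA^kB=A^kB$ for $k\le r-1$. Hence
\begin{equation}\label{markov}
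H\cA^kB=0\quad(0\le k\le r-2),\qquad H\cA^{r-1}B\Theta=I .
\end{equation}

A query $q\in\R^N$ is made by a \emph{probe} of amplitude $a$ on a window $[s,s+h)$. The agents add $a\Theta q$ to their controls on the second half of the window. At time $s+h$ they compute the filter $\psi$ of Lemma \ref{filter}, with $p=r+3$ and $\beta_\theta=h^{-1/2}(W_{s+h\theta}-W_s)$. Their answer is
\begin{equation}\label{answer}
\hat z=\frac1{ah^{r+1}}\int_s^{s+h}\psi\Big(\frac{t-s}h\Big)dY_t .
\end{equation}
This integral and the integrals in the controls are defined pathwise, by integration by parts.

Fix an integer $\bar m$ with $4^{-\bar m}\le T$, and put
\[
\tau=64^{-\bar m},\qquad t_0=0,\qquad t_m=16^m\tau\quad(1\le m\le\bar m),\qquad
a_m=\begin{cases}5^{-m},&\rho\ge1,\\4^{-m},&\rho=0.\end{cases}
\]
Note that $t_{\bar m}^3=\tau$. Divide the $m$th \emph{epoch} $[t_{m-1},t_m)$ into $n_m$ windows of equal length $h_m$. In these windows the agents run the $m$th scheme of Proposition \ref{scheme}, using probes of amplitude $a_m$. They obtain $f^m$ and $g^m$ at time $t_m$. Set $f^0=0$, $g^0=0$ and $\pi(w)=w\mathbf 1_{\{|w|\le1\}}$. In the $m$th epoch the control is
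\begin{equation}\label{u1}
\hat u_t=u_t^{\loc}+f^{m-1}(0)+g^{m-1}(0,0)\big[\pi(W_{t_{m-1}})+W_t-W_{t_{m-1}}\big]+\text{(the current probe)},
\end{equation}
and for $t\ge t_{\bar m}$ it is
\begin{equation}\label{u2}
\hat u_t=u_t^{\loc}+f^{\bar m}(t)+g^{\bar m}(t,0)\,\pi(W_{t_{\bar m}})+\int_{t_{\bar m}}^tg^{\bar m}(t,s)\,dW_s .
\end{equation}
On each window, $\hat u-u^{\loc}$ is determined by $W$ and by data available when the window begins. The closed loop is therefore well defined. Agent $i$ uses only $\vartheta_i$, $\sigma_i$ and $O^i$.

Given $\bar\eta$, take for $\bar m$ the largest positive integer such that
\begin{equation}\label{tuning}
\bar\eta\le\tau^{2\rho+1}\quad\text{if }\rho\ge1,\qquad\qquad\bar\eta\le\tau^2\bar m^{-20}\quad\text{if }\rho=0 .
\end{equation}
If there is no such integer, or if it is below the constant $m_0$ of Lemma \ref{boot}, use $\hat u=u^{\loc}$ instead.

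\begin{theorem}\label{upper}
Let $0<\bar\eta\le\frac12$. In either pattern, the construction above is a blind rule. For every $N$ and all data satisfying Assumptions \ref{A1}--\ref{A3} and $\eta\le\bar\eta$,
\[
\Delta(\hat u)\le
\begin{cases}
C\,\bar\eta^{\,1/(2r+1)}&\text{in pattern {\rm(S)}},\\
C\,\bar\eta^{\,1/(2r-1)}&\text{in pattern {\rm(F)} with }r\ge2,\\
C\,\bar\eta^{\,1/2}\log^{15}(1/\bar\eta)&\text{in pattern {\rm(F)} with }r=1,
\end{cases}
\]
where $C$ depends only on $T,n,n_u,d,r,\Lambda$.
\end{theorem}

The proof rests on two lemmas. Write $x=x^c+x^\xi$, where
\begin{equation}\label{split}
dx^\xi=(\cA x^\xi+Bu^{\loc})\,dt+d\xi,\quad x^\xi_0=0,\qquad
dx^c=\big(\cA x^c+B(u-u^{\loc})\big)dt+\sigma\,dW .
\end{equation}

\begin{lemma}\label{probe}
Let $0<a,h\le1$, and let $x_s^c,v,V,q$ be square integrable and $\cF_s$-measurable. Suppose that on $[s,s+h)$
\[
u_t=u_t^{\loc}+v+V(W_t-W_s)+a\mathbf 1_{\{t\ge s+h/2\}}\Theta q .
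\]
Then the answer \eqref{answer} satisfies
\[
\|\hat z-Lq\|_2\le\frac{Ch^3}a\big(1+\|x_s^c\|_2+\|v\|_2+\|V\|_2+\|q\|_2\big)+\frac{C\sqrt\eta}{a\,h^{\rho+1/2}} .
\]
\end{lemma}

\begin{proof}
Iterating the integral equation for $x^c$ gives, for $\theta\in[0,1]$,
\begin{align*}
x^c_{s+h\theta}=\sum_{k\ge0}h^k\cA^k\Big[&\frac{\theta^k}{k!}x_s^c+h^{1/2}\sigma(\cI^k\beta)(\theta)+h\frac{\theta^{k+1}}{(k+1)!}Bv\\
&+h^{3/2}BV(\cI^{k+1}\beta)(\theta)+ah\frac{(\theta-\frac12)_+^{k+1}}{(k+1)!}B\Theta q\Big].
\end{align*}
The contribution of $x^c$ to $\hat z$ is $a^{-1}h^{-r}\langle\psi,LHx^c_{s+h\cdot}\rangle$. By \eqref{psi}, all terms with $k\le r+2$ vanish, except the last term with $k=r-1$. That term contributes exactly $Lq$, by \eqref{markov}. The terms with $k\ge r+3$ contribute a vector of norm at most
\[
Ca^{-1}h^3\,\langle\psi,\psi\rangle^{1/2}\big(1+\sup_\theta|\beta_\theta|\big)\big(1+\|x_s^c\|+\|v\|+\|V\|+\|q\|\big).
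\]
The factors involving $\psi$ and $\beta$ are independent of $\cF_s$, and their product is square integrable by Lemma \ref{filter}. This gives the first term of the estimate.

For the remaining part we condition on $\psi$, which is independent of $\xi$. Put $z^\xi=LHx^\xi$. In (S) we have $\|z_t^\xi\|_2\le C\sqrt\varepsilon$, and therefore
\[
\Big\|\int_s^{s+h}\psi\Big(\frac{t-s}h\Big)(z_t^\xi dt+D^+d\xi_t)\Big\|_2\le C(h+\sqrt h)\sqrt\varepsilon .
\]
In (F) we have $z_t^\xi=L\int_0^t\Psi(t,t')\,d\xi_{t'}$, where
\[
\Psi(t,t')=He^{(t-t')\cA}+H\int_{t'}^te^{(t-t'')\cA}BU^{\loc}(t'',t')\,dt'' .
\]
Since $|\Psi|+|\partial_t\Psi|\le C$ and $\|L\|^2|\Xi|=\mu$, It\^o's isometry gives $\|z_t^\xi-z_s^\xi\|_2\le C\sqrt{\mu h}$ on the window. As $\int\psi=0$, the integral of $\psi((t-s)/h)z_t^\xi$ over the window has norm at most $C\sqrt\mu\,h^{3/2}$. Dividing by $ah^{r+1}$ gives the second term in both patterns.
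\end{proof}

The errors of earlier probes enter both the later queries and the state. The next lemma shows that this feedback is stable.

\begin{lemma}\label{boot}
Let $\delta_m=\sup_{s\le t}\big(\|f^m(t)-f(t)\|_2+\|g^m(t,s)-g(t,s)\|_2\big)$. There is $m_0$, depending only on the structural constants, with the following property. If $\bar m\ge m_0$, $\eta\le\bar\eta$ and \eqref{tuning} holds, then $\delta_m\le C8^{-m}$ for $0\le m\le\bar m$, and every query $q$ of the $m$th epoch satisfies $\|q\|_2\le Cm^2$.
\end{lemma}

\begin{proof}
Let $\mathcal E_m$ be the sum of $\|e_k\|_2$ over the $m$th epoch, and put
\[
X=1+\max_{1\le m\le\bar m}m^28^m\mathcal E_m .
\]
Lemma \ref{probe} and induction over the windows show that $X<\infty$. By \eqref{schemebound}, $\delta_m\le CX8^{-m}$, and $\|q\|_2\le Cm^2X$ in the $m$th epoch. Also $\delta_0\le C$. It suffices to prove $X\le C$.

In \eqref{u1}, $|\pi|\le1$, the increment $W_t-W_{t_{m-1}}$ is independent of $g^{m-1}$, and $a_mm^2\le C$. Thus $\|\hat u_t-u_t^{\loc}\|_2\le CX$ for $t<t_{\bar m}$, and \eqref{split} gives $\|x_t^c\|_2\le CX$ there. Likewise, on every window $\|v\|_2+\|V\|_2\le CX$ in Lemma \ref{probe}. Since $h_m^3\le64^{-\bar m}$ and $a_m^{-1}\le5^m$, that lemma yields
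\[
\mathcal E_m\le Cm^5\big(5^m64^{-\bar m}m^2X+\nu_m\big),\qquad\nu_m=\sqrt{\bar\eta}\;a_m^{-1}h_m^{-\rho-1/2}.
\]
Consequently
\begin{equation}\label{Xbound}
X\le1+C\bar m^9(5/8)^{\bar m}X+C\max_{m\le\bar m}m^78^m\nu_m .
\end{equation}
We have $h_m\ge cm^{-5}16^m\tau$. If $\rho\ge1$, then \eqref{tuning} gives $\nu_m\le Cm^{5\rho+3}(5/64)^m$. If $\rho=0$, then $\nu_m\le Cm^{5/2}(\bar\eta/\tau)^{1/2}\le Cm^{5/2}\bar m^{-10}8^{-\bar m}$. In both cases the maximum in \eqref{Xbound} is at most $C$. Choose $m_0$ so that $4^{-m_0}\le T$ and the coefficient of $X$ on the right is at most $\frac12$ for all $\bar m\ge m_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
If the rule is $\hat u=u^{\loc}$, then $\bar\eta\ge c$ and $\Delta(\hat u)\le C$, so the claim holds. Otherwise Lemma \ref{boot} applies. Put $\varpi_t=\|\hat u_t-u_t^{\loc}-\bar u_t^W\|_2$.

The Lipschitz bound on $U$ gives $\|\bar u_t^W-f(0)-g(0,0)W_t\|_2\le Ct$. Since $|w-\pi(w)|\le|w|^3$, we also have $E|W_t-\pi(W_t)|^2\le Ct^3$. It follows from \eqref{u1} that in the $m$th epoch
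\[
\varpi_t\le C(\delta_{m-1}+t+a_mm^2)\le C(8^{-m}+t+a_mm^2).
\]
For $t\ge t_{\bar m}$ we have $\|\int_0^{t_{\bar m}}(g(t,s)-g(t,0))\,dW_s\|_2^2\le Ct_{\bar m}^3$. Since $g^{\bar m}$ is $\cF_{t_{\bar m}}$-measurable, \eqref{u2} and It\^o's isometry give $\varpi_t^2\le C(\delta_{\bar m}^2+t_{\bar m}^3)\le C\tau$. Thus $\hat u\in\mathcal U^c$, and by \eqref{gap} and $\eta\le\tau$,
\[
\Delta(\hat u)\le C\tau+C\tau\sum_{m=1}^{\bar m}16^m\big(64^{-m}+a_m^2m^4\big).
\]
If $\rho\ge1$, the sum is bounded, and the maximality of $\bar m$ gives $\tau\le64\bar\eta^{1/(2\rho+1)}$. If $\rho=0$, the sum is at most $C\bar m^5$, while $\tau\le64(\bar m+1)^{10}\sqrt{\bar\eta}$ and $\bar m\le C\log(1/\bar\eta)$. This proves all three bounds.
\end{proof}

\begin{example}\label{exXGH}
The model of \cite{XGH} has identical scalar agents on a dense graph, with $H_i=1$ and $D_i=b$. Suppose that $B_i\ne0$ and $b\ne0$, so that $r=1$. The noise is $\sigma_0\widetilde W$, where $\widetilde W$ has a correlation matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$. Taking its first $d$ principal components as $W$ gives
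\[
\varepsilon_N=\frac{\sigma_0^2}N\sum_{j>d}\lambda_j,\qquad\mu_N\le\frac{\sigma_0^2\lambda_{d+1}}N .
\]
The condition $\varepsilon_N\to0$ is the second half of \cite[Assumption 5.2]{XGH}. If $\|x_0\|$ stays bounded and a positive bound $\bar\varepsilon_N\to0$ for $\varepsilon_N$ is public, Theorem \ref{upper} gives the conclusion of \cite[Theorem 5.1]{XGH}, from the same observations and with the rate $\bar\varepsilon_N^{1/3}$. No convergence of graphs, initial states or loadings is needed. In pattern (F), a public bound $\lambda_{d+1}=o(N)$ suffices.
\end{example}

\begin{example}
Take $d=0$, a dense graph and independent noises with covariances bounded by $\Lambda$. Then $\mu\le\Lambda/N$. Agents that know $N$ and observe only $(x^i,z^i)$ lose $O(N^{-1/2}\log^{15}N)$ if $r=1$, and $O(N^{-1/(2r-1)})$ if $r\ge2$.
\end{example}

\section{Optimality of the rates}

\qquad The lower bound already holds when all agents have one publicly known type $\vartheta$. For $\lambda\in\R$, let $k(\lambda)$ be the matrix $U(0,0)$ for a single agent of this type with $L=\lambda$. By analytic dependence of the Riccati solution on parameters, $k$ is real analytic on $\R$. Write $k(\lambda)=\sum_jk_j\lambda^j$ near $0$. Diagonalizing $L$, as in \cite{GM} and \cite[Proposition 4.2]{XGH}, shows that for $N$ agents of this type and $|L|$ small,
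\begin{equation}\label{series}
U(0,0)=\sum_{j\ge0}L^j\otimes k_j .
\end{equation}

\begin{theorem}\label{lower}
Let $\vartheta$ satisfy Assumptions \ref{A1} and \ref{A2}, suppose that $k$ is not a polynomial, and fix $\ell_0\ge1$. There are $c>0$ and $N_0$ such that for every $N\ge N_0$ one can find an initial state with $\|x_0\|\le1$, two dense graphs $L^0,L^1$, and a set $\cV_0$ of agents whose neighbourhoods of radius $\ell_0$ are the same in both graphs, with the following property. Let $\|\sigma\|\le\Lambda$, and consider either
\begin{itemize}
\item pattern {\rm(S)}, with any $\Xi$ such that $0<\varepsilon\le\Lambda$ and all diagonal blocks satisfy $\Xi_{ii}\succeq\frac{\varepsilon}{n\Lambda}I$, and $\bar\eta=\varepsilon$; or
\item pattern {\rm(F)}, with $r\ge2$, $\Xi=I$ and $\bar\eta=1/N$.
\end{itemize}
Let $u^0,u^1\in\mathcal U^c$ be controls for the two graphs, with losses $\Delta^0,\Delta^1$. If each $i\in\cV_0$ uses the same nonanticipative functional $\gamma_i(t,O^i)$ in both, then
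\[
\max(\Delta^0,\Delta^1)\ge c\,\bar\eta^{\,1/(2\rho+1)} .
\]
\end{theorem}

Every blind rule meets the condition on $\cV_0$. The agents outside $\cV_0$ may even know the graph and observe everything.

\begin{proof}
Constants may now depend on $\vartheta$ and $\ell_0$ as well. We use Le Cam's two-point method \cite[Chapter 2]{Tsy}. An index $\alpha\in\{0,1\}$ refers to the graph.

\emph{Step 1: the graphs.} Infinitely many $k_j$ are nonzero. Choose $\ell\ge\max(r,\ell_0)+2$ and a unit vector $v$ with $k_\ell v\ne0$. For $N\ge\ell+1$, take disjoint sets $\cV_0,\dots,\cV_\ell$ of $N'=\lfloor N/(\ell+1)\rfloor$ agents each. Put $L^1_{ij}=\kappa/N'$ when $i$ and $j$ lie in consecutive sets, and $L^1_{ij}=0$ otherwise. Obtain $L^0$ by deleting the edges between $\cV_{\ell-1}$ and $\cV_\ell$. Then $|L^\alpha|\le2\kappa$, and both graphs are dense if $2(\ell+1)\kappa\le1$. Let $x_0^i=v$ on $\cV_\ell$ and $x_0^i=0$ elsewhere.

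By \eqref{series}, the optimal initial controls of an agent $i\in\cV_0$ are
\[
\bar u_0^{0,i}=0,\qquad\bar u_0^{1,i}=u_*:=\kappa^\ell k_\ell v+O(\kappa^{\ell+1}),
\]
where $u_*$ depends neither on $i$ nor on $N$. Fix $\kappa>0$ so small that $u_*\ne0$.

Let $\tau=c_1\bar\eta^{1/(2\rho+1)}\le\min(1,T)$, where $c_1$ will be chosen small. The other constants below do not depend on $c_1$. We may assume $\Delta^0,\Delta^1\le\tau$. Proposition \ref{central} gives $\|\bar u_t^\alpha-\bar u_0^\alpha\|_2^2\le Ct$, and hence
\begin{equation}\label{energy}
\int_0^\tau\|u_t^\alpha-\bar u_0^\alpha\|_2^2\,dt\le C(\Delta^\alpha+\tau^2),\qquad\int_0^\tau\|u_t^\alpha\|_2^2\,dt\le C\tau .
\end{equation}

\emph{Step 2: the observations.} Let $y^\alpha$ be the state on graph $\alpha$ with $u=0$ and $\xi=0$. It is a functional of $W$. Put $j=r-\rho$, so that $j=0$ in (S) and $j=1$ in (F), and define
\[
\zeta_t^\alpha=L^\alpha H\cA_\alpha^jx_t^\alpha-L^0H\cA_0^jy_t^0 .
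\]
Fix $i\in\cV_0$ and let $\mathbb P_i^\alpha$ be the law of $O^i$ on $[0,\tau]$. Row $i$ of $L^\alpha$ does not depend on $\alpha$. Thus $O^i$ has the same initial value and the same diffusion matrix on both graphs.

In (S), the drift of $x^i$ is a functional of $O^i$ common to both graphs, plus $D_i\zeta^{\alpha,i}$. After subtracting $\sigma_iW$, its noise is $\xi^i$, whose covariance is at least $c\bar\eta I$.

In (F), the drift of $x^i$ is a common functional of $O^i$. Since $HB=0$, the drift of $z^i$ is $(L^\alpha H\cA_\alpha x^\alpha)^i$, which is a common functional plus $\zeta^{\alpha,i}$. After subtracting a fixed linear function of $W$, the noise of $z^i$ is $(L^\alpha H\xi)^i$. It is independent of $(\xi^i,W)$ because $L^\alpha_{ii}=0$, and its variance per unit time is $\kappa^2|H_i|^2/N'\ge c\bar\eta$.

In both cases, one invertible affine change of coordinates brings the two observation processes to the form of Lemma \ref{TV}. We obtain
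\begin{equation}\label{tvi}
d_{TV}(\mathbb P_i^0,\mathbb P_i^1)^2\le\frac C{\bar\eta}\sum_{\alpha}E\int_0^\tau|\zeta_t^{\alpha,i}|^2dt .
\end{equation}

\emph{Step 3: little information arrives before time $\tau$.} With $\Psi_\alpha(t)=L^\alpha H\cA_\alpha^je^{t\cA_\alpha}$, we have
\[
\zeta_t^\alpha=\int_0^t\Psi_\alpha(t-s)Bu_s^\alpha\,ds+\int_0^t\Psi_\alpha(t-s)\,d\xi_s+\Big[(\Psi_\alpha-\Psi_0)(t)x_0+\int_0^t(\Psi_\alpha-\Psi_0)(t-s)\sigma\,dW_s\Big].
\]
Let $t\le\tau$. By \eqref{markov}, $|\Psi_\alpha(t)B|\le Ct^{\rho-1}$. By the Cauchy--Schwarz inequality and \eqref{energy}, the first term has $\|\cdot\|_2^2\le C\tau^{2\rho}$. The second has $\|\cdot\|_2^2\le C\bar\eta\tau$; in (F) this uses $\|L^\alpha\|^2\le1/N$.

A walk of length at most $\ell-1$ that starts in $\cV_0$ uses no deleted edge. Hence the rows of $L^\alpha H\cA_\alpha^l$ indexed by $\cV_0$ do not depend on $\alpha$ for $l\le r$. The corresponding rows of $(\Psi_\alpha-\Psi_0)(t)$ therefore form a matrix of operator norm at most $Ct^{\rho+1}$. So the third term, restricted to $\cV_0$, has $\|\cdot\|_2^2\le C\tau^{2\rho+2}$. Averaging \eqref{tvi} over $\cV_0$ gives
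\begin{equation}\label{tvavg}
\frac1{N'}\sum_{i\in\cV_0}d_{TV}(\mathbb P_i^0,\mathbb P_i^1)\le C\Big(\frac{\tau^{2\rho+1}}{\bar\eta}+\tau^2\Big)^{1/2}\le\frac12
\end{equation}
when $c_1$ is small.

\emph{Step 4: conclusion.} On every observation path, $\int_0^\tau(|\gamma_i|^2+|\gamma_i-u_*|^2)\,dt\ge\tau|u_*|^2/2$. Integrate against the measure $\mathbb P_i^0\wedge\mathbb P_i^1$, whose mass is $1-d_{TV}(\mathbb P_i^0,\mathbb P_i^1)$, and sum over $i\in\cV_0$. By \eqref{tvavg} and \eqref{energy},
\[
\frac{N'}{4N}|u_*|^2\tau\le\sum_\alpha\int_0^\tau\|u_t^\alpha-\bar u_0^\alpha\|_2^2\,dt\le C(\Delta^0+\Delta^1+\tau^2).
\]
Since $N'/N\ge1/(2\ell+2)$, the term $\tau^2$ is absorbed when $c_1$ is small.
\end{proof}

The hypothesis on $k$ holds in the model of \cite{XGH} outside degenerate cases, and it can be met for every $r$.

\begin{example}
Consider a scalar type with $H=1$, $D=b\ne0$, $B\ne0$ and $Q+G>0$. Then $k(\lambda)=-BP_0(\lambda)/R$, where $P_0(\lambda)/2$ is the optimal deterministic cost from the state $1$. The feedback that produces $x_t=e^{-(1+|\lambda|)t}$ shows that $0\le P_0(\lambda)\le C(1+|\lambda|)$ on $\R$. If $P_0$ were a polynomial, it would thus be constant, and the optimal controls would be bounded in $L^2$.

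Now let $a=A+b\lambda\to+\infty$. For such controls, the Cauchy--Schwarz inequality eventually gives
\[
x_t=e^{at}\Big(1+B\int_0^te^{-as}u_s\,ds\Big)\ge\frac12e^{at}.
\]
Since $|1-\Gamma\lambda|\ge1$ eventually and $Q+G>0$, the cost tends to infinity. This is a contradiction, so $k$ is not a polynomial and the exponent $1/3$ in Example \ref{exXGH} is optimal.

For instance, the correlation matrix of \cite[Example 5.2]{XGH}, with $d=1$ and $\sigma_0\neq0$, has $\Xi_{ii}=\varepsilon_N=\sigma_0^2(N-1)/(2N^2)$. In pattern (S), the best loss that a blind rule can guarantee over dense graphs and bounded initial states is then of exact order $N^{-1/3}$. With all data known, it is $O(1/N)$.
\end{example}

\begin{example}
For $r\ge1$, take $n=r+1$ and the type whose noiseless dynamics are
\[
\dot x_1=u,\qquad\dot x_l=x_{l-1}\quad(2\le l\le r),\qquad\dot x_{r+1}=z,\qquad Hx=x_r,
\]
with cost $\frac12\int_0^Tu^2dt+\frac12x_{r+1}(T)^2$. It satisfies Assumptions \ref{A1}--\ref{A3} with relative degree $r$. For $z=\lambda x_r$ and initial state $v=(0,\dots,0,1)^\top$, we have $x_{r+1}(T)=1+\lambda\int_0^T\frac{(T-t)^r}{r!}u_t\,dt$. Minimization gives
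\[
k(\lambda)v=-\frac{\lambda T^r/r!}{1+\lambda^2\int_0^T(t^r/r!)^2dt},
\]
which is not a polynomial. Hence the exponent $1/(2r+1)$ in Theorem \ref{upper} cannot be improved for any $r\ge1$, and the exponent $1/(2r-1)$ cannot be improved for any $r\ge2$.
\end{example}

\begin{remark}
The exponent reflects a simple balance. In pattern (S), control energy $\mathcal E$ spent over a time $t$ is visible to a neighbour only if $\mathcal Et^{2r}\gtrsim\varepsilon$. Until then the agents lose at a constant rate. The sum $\mathcal E+t$ is smallest when both terms have order $\varepsilon^{1/(2r+1)}$. The geometric epochs of Section 5 ensure that all later refinement costs only a constant multiple of this amount.
\end{remark}

\section{Conclusions and future work}

\qquad Under Assumptions \ref{A1}--\ref{A3} and a public bound on the noise level, agents that know neither the graph nor each other's types approach the centralized social optimum in a single run as that bound tends to zero. We found the exact worst-case exponent in the observation pattern of \cite{XGH} for every relative degree, and in the field pattern for $r\ge2$. We do not know whether the exponent $1/2$ is optimal in the field pattern with $r=1$.

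The rule uses a common clock and exact continuous observations, and its constants have not been optimized. Although no model data are published, the probes reveal aggregate information to neighbours, and we claim no formal guarantee such as differential privacy. Adding such a guarantee, adapting to an unknown noise level, and allowing different relative degrees are natural next problems.

\begin{thebibliography}{99}\small
\bibitem{BCJ} E. Bayraktar, Z. Cao, J. Jian, Long-time behavior and turnpike properties of linear-quadratic graphon mean field control problems, arXiv:2607.18000.
\bibitem{BCOW} D. W. Berry, A. M. Childs, A. Ostrander, G. Wang, Quantum algorithm for linear differential equations with exponentially improved dependence on precision, \emph{Comm. Math. Phys.} 356 (2017).
\bibitem{DC} A. Dunyak, P. E. Caines, Quadratic optimal control of graphon Q-noise linear systems, arXiv preprint, 2024.
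\bibitem{Far} F. Farokhi, \emph{Decentralized Control Design with Limited Plant Model Information}, Licentiate thesis, KTH, 2012.
\bibitem{GC} S. Gao, P. E. Caines, Graphon control of large-scale networks of linear systems, \emph{IEEE Trans. Automat. Control} 65 (2020).
\bibitem{GM} S. Gao, A. Mahajan, Optimal control of network-coupled subsystems: spectral decomposition and low-dimensional solutions, arXiv:2009.12367.
\bibitem{GWW} L. Guo, B.-C. Wang, G. Wang, Decentralized strategies for finite population LQG social control: a reinforcement learning approach, arXiv:2608.30244.
\bibitem{HCM} M. Huang, P. E. Caines, R. P. Malham\'e, Social optima in mean field LQG control: centralized and decentralized strategies, \emph{IEEE Trans. Automat. Control} 57 (2012).
\bibitem{JL} J. Jackson, D. Lacker, Approximately optimal distributed stochastic controls beyond the mean field setting, arXiv:2301.02901.
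\bibitem{LD} C. Langbort, J.-C. Delvenne, Distributed design methods for linear quadratic control and their limitations, \emph{IEEE Trans. Automat. Control} 55 (2010).
\bibitem{Leh} J. Lehec, Representation formula for the entropy and functional inequalities, \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 49 (2013).
\bibitem{LM} L. Luo, D. E. Miller, Near optimal LQR performance for uncertain first order systems, \emph{Proc. MTNS}, 2002.
\bibitem{Mil} D. E. Miller, Near optimal LQR performance for a compact set of plants, \emph{IEEE Trans. Automat. Control} 51 (2006).
\bibitem{MD} D. E. Miller, E. J. Davison, Near optimal LQR control in the decentralized setting, \emph{Proc. IEEE Conf. Decision and Control}, 2011.
\bibitem{NG} B. Nazer, M. Gastpar, Computation over multiple-access channels, \emph{IEEE Trans. Inform. Theory} 53 (2007).
\bibitem{SMNO} S. Sudhakara, A. Mahajan, A. Nayyar, Y. Ouyang, Scalable regret for learning to control network-coupled subsystems with unknown dynamics, arXiv:2108.07970.
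\bibitem{Tre} L. N. Trefethen, \emph{Approximation Theory and Approximation Practice}, SIAM, 2013.
\bibitem{Tsy} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}, Springer, 2009.
\bibitem{XGH} D.-x. Xu, Z. Gou, N.-j. Huang, Social optima in linear quadratic graphon field control: analysis via infinite dimensional approach, arXiv:2412.19082.
\bibitem{YZ} J. Yong, X. Y. Zhou, \emph{Stochastic Controls: Hamiltonian Systems and HJB Equations}, Springer, 1999.
\end{thebibliography}

\end{document}
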